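# Beyond the Duality of Log-Concavity: the Exact Query Exponent of Gaussian Convolutions at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic localization samplers such as SLIPS are analyzed on targets $\mu*\mathsf N(0,\tau^2\mathrm I_d)$. When $\mu$ is supported in a ball of radius $R\sqrt d$, the analysis requires $\kappa=dR^2/\tau^2<2$. We determine what any sampler can achieve past this threshold. For a known ball, any $d\ge1$, any $\kappa\geq1$ and a fixed total variation error, the worst-case number of queries is $\exp(d\,\psi(R^2/\tau^2))$ up to factors polynomial in $\kappa$, where $\psi$ is explicit. There is no restriction on $R/\tau$. The lower bound covers all randomized adaptive algorithms with exact values and gradients of the unnormalized density. Its proof rests on an extrapolation inequality with a non-integer exponent for translation-invariant function spaces. An iterative posterior sampling algorithm attains the bound.

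## 1. Introduction

Sampling from an unnormalized multi-modal density is hard in general, so guarantees require structure. One natural assumption is that the target is a bounded signal blurred by Gaussian noise (Saremi et al., 2024). For such targets, Grenioux et al. (2024) justify their algorithm SLIPS by a *duality of log-concavity*: at a suitable noise level, both the noised target and its posteriors are log-concave. They prove this when $dR^2/\tau^2<2$, whereas their experiments keep $R/\tau$ fixed as $d$ grows.

How far can such a guarantee be extended, by SLIPS or by any other method? The usual lower bounds hide a mode by changing the density on a small set. This is impossible here. Gaussian convolutions are analytic, and every exact evaluation depends on every mode.

**Contributions.**

- We prove a lower bound with an explicit exponent for every ratio $R/\tau$. It holds for exact first-order queries to finite mixtures of Gaussians with a common covariance.
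- We match it, up to factors polynomial in $dR^2/\tau^2$, using only density values. Hence, for mixing measures in a known ball, the threshold $2$ can be raised to $O(\log d)$ at polynomial cost, and no further.
- If only the variance of the mixing measure is bounded, we show that accuracy $\varepsilon$ requires $e^{\Omega(1/\varepsilon)}$ queries in dimension $O(\varepsilon^{-2})$, even when $dR^2/\tau^2<2$.

**Notation.** We write $\gamma_u$ for the density of $\mathsf N(u,\mathrm I_d)$ and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes a positive universal constant that may change between occurrences.

## 2. Background on Gaussian convolutions and queries

**A0.** *The target is $\pi=\mu*\mathsf N(0,\tau^2\mathrm I_d)$, where $\mu$ is a probability measure on $\{\|u\|\le R\sqrt d\}$.*

We rescale so that $\tau=1$, and set
$$\alpha=R^2/\tau^2,\qquad \kappa=d\alpha,\qquad r=\sqrt\kappa .$$

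Stochastic localization observes $Y_t=tX+W_t$, where $X\sim\pi$ and $W$ is a Brownian motion. Theorem 3 of Grenioux et al. (2024) gives, for $\kappa<2$, a time at which the law of $Y_t$ and all posteriors of $X$ given $Y_t$ are log-concave.

That paper states its assumption as a bound $dR^2$ on the scalar variance of $\mu$. Its proof, however, bounds every posterior covariance of the mixing variable by $dR^2\mathrm I_d$. This follows from A0 but not from a variance bound. For two atoms at distance $2a$, the posterior variance reaches $a^2$ whatever their weights. We therefore work under A0, and treat the variance bound in Corollary 4.

A *query* at $x\in\mathbb R^d$ returns the exact values of $c\pi(x)$ and $c\nabla\pi(x)$, where $c>0$ is fixed and unknown. Algorithms are measurable and may be randomized and adaptive. They know $d$ and $\kappa$, and their computation is unrestricted. This model includes SLIPS with any schedule, as well as annealing and tempering methods.

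Let $Q_\varepsilon(d,\kappa)$ be the least positive integer $n$ such that some algorithm making at most $n$ queries has output law within $\varepsilon$ of $\pi$ in total variation, for every $c$ and every $\pi$ satisfying A0.

## 3. The query exponent

### 3.1. Matching bounds

Let $y>1$ be the solution of $y-1+\log y=\alpha$, and define
$$\boxed{\ \psi(\alpha)=\frac12\log\frac{y-1+\log y}{1-1/y+\log y}\ }$$
Elementary expansions give
$$\psi(\alpha)=\frac\alpha8+O(\alpha^2)\quad(\alpha\to0),\qquad \psi(\alpha)=\frac12\log\frac{\alpha}{\log\alpha}+o(1)\quad(\alpha\to\infty).\tag{1}$$

**Theorem 1.** *For all $d\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1)$,*
$$Q_\varepsilon(d,\kappa)\ \ge\ \Big(\frac{1-\varepsilon}{2\kappa}\Big)^{C}e^{d\psi(\kappa/d)} .$$
*The bound holds even if $\mu$ is known to be symmetric and finitely supported, and $|c-1|\le1-\varepsilon$.*

**Theorem 2.** *For all $d\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1)$,*
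$$Q_\varepsilon(d,\kappa)\ \le\ C\big(\kappa+\log(1/\varepsilon)\big)^{9}\,e^{d\psi(\kappa/d)} .$$
*Algorithm 1 achieves this without gradients.*

The proofs are in Appendices C and D. For example, when $R=\tau$ the cost is $e^{(0.111\ldots+o(1))d}$, whether the allowed error is $0.01$ or $0.99$.

### 3.2. Consequences for the duality of log-concavity

**Corollary 3.** *Fix $\varepsilon\in(0,1)$ and let $d\to\infty$.*

*(a) For every fixed $\alpha>0$, $\ d^{-1}\log Q_\varepsilon(d,d\alpha)\to\psi(\alpha)$.*

*(b) $Q_\varepsilon(d,\kappa_d)$ is bounded by a polynomial in $d$ if and only if $\kappa_d=O(\log d)$.*

Under a variance bound, no positive threshold gives a cost polynomial in $d$ and $1/\varepsilon$.

**Corollary 4.** *Fix $\kappa_0>0$, let $\varepsilon$ be small enough in terms of $\kappa_0$, and let $d\ge(\kappa_0/\varepsilon)^2$. Suppose an algorithm samples $\mu*\gamma_0$ within error $\varepsilon$ for every centered $\mu$ with $\int\|u\|^2\,\mathrm d\mu\le\kappa_0$. Then it needs at least $\varepsilon^{C}e^{\kappa_0/(8\varepsilon)}$ queries.*

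## 4. Hiding a mode and finding it

Both bounds use the parameters
$$p=1+\frac{y\log y}{y-1},\qquad \omega=1+\frac{y-1}{p},\qquad \beta=\frac{1-1/y}{p},$$
and the density $h$ of $\mathsf N(0,y\mathrm I_d)$. Direct substitution shows that
$$p^2\beta\omega=\alpha,\qquad \psi=\tfrac12\log\omega\le\alpha/4,\qquad 2<p\le2+\alpha,\qquad y\le1+\alpha.\tag{2}$$

### 4.1. A light cloud can mask a heavy mode

The ratio $\pi/\gamma_0$ is a Laplace transform, in which a term $e^{\langle x,w\rangle}$ accounts for mass $e^{\|w\|^2/2}$. Atoms well inside the ball can therefore have large coefficients and little mass. We give such atoms random coefficients, and place almost all the mass at hidden points $\pm u$ near the boundary.

The queries integrate these coefficients against exponentials and their derivatives. Those functions span a translation-invariant space $V$, of dimension at most $m$, say. The mode is invisible if, for every $F\in V$, the value $F(u)$ is small compared with the noise that the cloud adds to the measurement of $F$.

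### 4.2. Extrapolation with a non-integer exponent

Write $u=ps$. If $p$ is an integer, we can replace the $p$ summands $s$ one at a time by independent copies. Each replacement costs a factor of about $m$, and the resulting point lies closer to the origin.

The optimal $p$ is generally not an integer, and rounding it loses in the exponent. We instead use $k$ summands of weight $1$ and two of weights $\lambda\ge1\ge\theta$, where
$$k+\lambda+\theta=k+\lambda^2+\theta^2=p.$$
The unequal summands should cost $m^\lambda$ and $m^\theta$, after which Gaussian hypercontractivity merges them without loss. The difficulty is that replacing a single summand can cost $m^{1/2}$, however small its weight. Proposition 7 avoids this by also applying the dimension bound to a *pair* of summands. This step is what covers every $p>2$, and hence every $R/\tau$.

### 4.3. An optimal sampler

The wide Gaussian $h$ overlaps every component of $\pi$ by about $e^{-d\psi}$ or more. Adding it to the target connects all the modes, and posterior sampling at a single noise level then mixes.

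> **Algorithm 1.** Set $B=\lceil C_0(\kappa+\log(1/\varepsilon))\rceil$ for a large universal $C_0$, $t=B\kappa$ and $N=\lceil B^6e^{d\psi}\rceil$.
>
> For $j=0,\dots,B$, let $\xi=2^je^{-\kappa/2}\gamma_0(0)/\pi(0)$ and perform $B$ independent runs:
>
> 1. Draw $X\sim h$.
> 2. Repeat $N$ times: draw $Y\sim\mathsf N(X,\mathrm I_d/t)$, then redraw $X$ by Lemma 11 from the density proportional to $(h+\xi\pi)(x)\,e^{-t\|x-Y\|^2/2}$.
> 3. With probability $\xi\pi(X)/(h+\xi\pi)(X)$, output $X$ and stop.
>
> If no run stops, output $0$.

The function $\xi\pi$ is computable from ratios of oracle values.

## 5. Related work

**Sampling Gaussian convolutions.** Bardet et al. (2018) and Chen et al. (2021) prove functional inequalities under A0 with constants $e^{O(\kappa)}$. Kellermann (2026) bounds the error of SLIPS, given an accurate initialization and denoiser. Vacher et al. (2025) obtain polynomial complexity in fixed dimension. For finite mixtures, tempering has cost polynomial in the inverse of the smallest weight (Ge et al., 2018; Zhou, 2025). Our hard instances have many very light components.

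**Query lower bounds.** Ge et al. (2018) prove exponential hardness for components with unequal covariances. He and Zhang (2025) treat general smooth potentials through local perturbations. The closest result is due to Vence-Nogueira (2026): sampling $e^f\gamma_0$ from values of an $L$-Lipschitz $f$ has dimension-free complexity $\Theta(Le^{L^2/8})$. That class contains A0 with $L=r$, but its hard instances vanish outside a cap and are not Gaussian convolutions. By (1), Theorem 1 recovers the exponent $1/8$ inside A0 when $\kappa\ll d$. At fixed $R/\tau$ the exponent is $\psi$.

**Borrowed ideas.** Step 2 of Algorithm 1 is the proximal sampler (Lee et al., 2021). Vence-Nogueira runs it on a mixture of the target with $\gamma_0$, and our change is the wider Gaussian $h$. Lemma 10 follows the mixture decomposition method (Ge et al., 2018; Qin, 2026). Lemma 6 is a form of the leverage reweighting of Cohen et al. (2015). The random weights in Lemma 8 come from precision sampling (Andoni et al., 2011). Comparing a shell with a narrower Gaussian is a device of Gallager (1965). Proposition 7 is in the spirit of the Turán–Nazarov inequality (Nazarov, 1993).

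## 6. Discussion

Theorems 1 and 2 identify the exponential cost of sampling under A0 in every regime with $\kappa\ge1$. We have not optimized the polynomial factors, and the upper bound assumes that the center of the ball is known. The lower bound is a worst-case statement, so it does not contradict the success of SLIPS on mixtures with few components. It shows that any explanation of this success must use more than the parameters $d$, $R$ and $\tau$.

## Organization of the supplementary

Appendix A collects general tools. Appendix B proves the extrapolation inequality. Appendix C derives the lower bound and the corollaries, and Appendix D analyzes Algorithm 1. Throughout, $\kappa\ge1$ and $\psi=\psi(\alpha)$.

## A. Preliminaries

We use three classical results.

**Hypercontractivity** (Nelson, 1973). Let $G,G'$ be jointly Gaussian, each standard in $\mathbb R^d$, with cross-covariance $\varrho\mathrm I_d$. If $1\le q\le q'$ and $\varrho^2(q'-1)\le q-1$, then $\|\mathbb E[\varphi(G)\mid G']\|_{q'}\le\|\varphi(G)\|_q$.

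**Little Grothendieck theorem** (dual form; see Pisier, 2012, Section 5). Let $\rho$ be a measure on a finite set, and let $J$ be a linear contraction from a real Hilbert space to $L^1(\rho)$. There is $g>0$ with $\int g\,\mathrm d\rho=1$ and $\int (JF)^2/g\,\mathrm d\rho\le2\|F\|^2$ for all $F$.

**Warren's bound** (see Goldberg and Jerrum, 1995). A family of $M$ real polynomials of degree at most $D\geq 1$ in $\ell$ variables has at most $(8eDM)^\ell$ sign patterns in $\{-,0,+\}^M$.

The next lemma is a standard Gaussian shift argument.

**Lemma 5.** *Let $W$ be a standard Gaussian vector and $\vartheta\in\{0,1\}$. In a bounded number of rounds, a randomized procedure adaptively chooses pairs $(g_i,b_i)$ and receives $\langle g_i,W\rangle+\vartheta b_i$. Let $P_\vartheta$ be the law of its seed and answers. Let $E$ be the event that some $v$ with $\|v\|\le\delta$ satisfies $\langle g_i,v\rangle=b_i$ for all $i$. Then*
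$$\mathrm{TV}(P_0,P_1)\le P_0(E^c)+\delta/2.$$

*Proof.* Stop the procedure just before the first question that leaves no such $v$. Apply Gram–Schmidt to the $g_i$, and the same linear operations to the $b_i$ and the answers. If $g_i$ becomes zero, then so does $b_i$, and the question is redundant.

The remaining $g_i$ are orthonormal. Given the past, each answer has law $\mathsf N(\vartheta b_i,1)$, and Bessel's inequality gives $\sum b_i^2\le\delta^2$. The stopped laws thus have relative entropy at most $\delta^2/2$, and total variation at most $\delta/2$.

On $E$, stopping changes nothing. Hence $P_0(S)\le P_0(E^c)+P_1(S\cap E)+\delta/2$ for every event $S$. ∎

An *envelope* of a function space $Z$ is a finite pointwise supremum $\sup_{z\in Z'}|z|$, with $Z'\subset Z$.

**Lemma 6.** *Let $\nu$ be a fully supported probability on a finite set, $Z$ a space of real functions on it with $\dim Z\le m$, and $K>0$. There is a function $\chi$ with values in $[0,1]$ and $\nu(\chi<1)\le m/K$ such that every envelope $H$ of $Z$ satisfies*
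$$\|\chi H\|_{q'}\le K^{1/q-1/q'}\|\chi H\|_q\qquad(0<q\le2,\ \ q\le q'\le\infty).\tag{3}$$

*Proof.* For $\iota>0$, call a $[0,1]$-valued function $\chi$ feasible if
$$\chi(a)^2z(a)^2\le K\|\chi z\|_2^2+\iota\|z\|_2^2\quad\text{for all } a \text{ and all } z\in Z.$$
The right side increases with $\chi$, so the supremum $\chi_\iota$ of all feasible functions is feasible.

Let $(z_i)$ be an orthonormal basis for the quadratic form on the right at $\chi=\chi_\iota$. Feasibility says that $\chi_\iota^2\sum_i z_i^2\le1$. Equality holds wherever $\chi_\iota<1$, since otherwise $\chi_\iota$ could be increased there. Thus
$$\nu(\chi_\iota<1)\le\sum_i\|\chi_\iota z_i\|_2^2\le m/K.$$

As $\iota\downarrow0$, the functions $\chi_\iota$ decrease to some $\chi$. It satisfies $\nu(\chi<1)\le m/K$ and $\|\chi z\|_\infty^2\le K\|\chi z\|_2^2$. The latter inequality passes to envelopes, so
$$\|\chi H\|_\infty^2\le K\|\chi H\|_\infty^{2-q}\|\chi H\|_q^q.$$
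This is (3) for $q'=\infty$. The other cases follow from $\|\cdot\|_{q'}\le\|\cdot\|_\infty^{1-q/q'}\|\cdot\|_q^{q/q'}$. ∎

## B. The extrapolation inequality

### B.1. Construction

Fix $\delta\in(0,1/20]$ and set
$$T=d\kappa/\delta,\qquad\eta=\frac1{4T},\qquad\zeta=\frac{\eta r}{2p\sqrt d}.$$
Let $[x]$ round each coordinate of $x$ down to a multiple of $\zeta$. Let $\Omega$ be the set of points of $\zeta\mathbb Z^d$ with norm at most $r$. Then $r/\zeta\le T^C$ and $\log|\Omega|\le Cd\log T$.

**The shell.** Let $\nu$ be uniform on $\{a:(1-2\eta)r\le p\|a\|\le(1-\eta)r\}$. This shell fills at least a fraction $d\eta/2$ of the ball of radius $r/p$, and $(r/p)^2=d\beta\omega$ by (2). A translate of the shell by a vector of norm at most $\zeta\sqrt d$ stays in that ball. By Stirling's formula, every such translate of $\nu$ has density at most
$$A=T^{C}e^{d(\omega-1-\log\omega)/2}\tag{4}$$
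with respect to $\mathsf N(0,\beta\mathrm I_d)$. Since $\alpha-\log y=p(\omega-1)$,
$$\Theta:=A\big(y^{d/2}e^{-\kappa/2}\big)^{1/p}=T^Ce^{-d\psi}.\tag{5}$$

**The summands.** Let $k=\lceil p\rceil-2\ge1$, so that $p-k\in(1,2]$. Define
$$\lambda,\theta=\tfrac12\Big(p-k\pm\sqrt{(p-k)(2-p+k)}\Big).$$
Then $0<\theta\le1\le\lambda$ and $\lambda+\theta=\lambda^2+\theta^2=p-k$.

For $a$ in the shell, write
$$a_0=[a],\qquad a_1=[\lambda a],\qquad a_2=[\theta a],\qquad u(a)=ka_0+a_1+a_2.$$
Rounding $k+2$ summands changes their sum by at most $\eta r$. Hence $\|u(a)-pa\|\le\eta r$. Moreover, any sum of $k$ summands of type $0$, one of type $1$ and one of type $2$ lies in $\Omega$.

**The reference measure.** Take three independent variables: $a'\sim\nu$, a sum $\Sigma$ of $k-1$ independent copies of $a'_0$, and $G\sim\mathsf N(0,(\lambda+\theta)\beta\mathrm I_d)$. Let $\rho$ be the restriction to $\Omega$ of the law of $a_0'+\Sigma+[G]$.

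Without rounding, this sum has density at most $A^k$ with respect to $\mathsf N(0,(1-1/y)\mathrm I_d)$. When the rounded sum lies in $\Omega$, rounding increases its squared norm by at most $2\eta\kappa\le1$. Therefore
$$\int e^{\|w\|^2/2}\,\mathrm d\rho(w)\le2A^ky^{d/2}.\tag{6}$$

### B.2. Statement and proof

**Proposition 7.** *Let $V$ be a translation-invariant space of real functions on $\mathbb R^d$ with $\dim V\le m$. Let $\|\cdot\|_*$ be a Hilbert seminorm on $V$ such that $\|F\|_{L^1(\rho)}\le\sqrt m\,\|F\|_*$. For any $K>0$, with probability at least $1-6m/K$ over $s\sim\nu$,*
$$|F(u(s))|\le2K^pA^{\lambda+\theta}\|F\|_*\qquad\text{for all }F\in V.$$

*Proof.* Below, $a,a',b$ are independent with law $\nu$, and $L^q(a)$ denotes the norm in the variable $a$. The triple $(a_0,a_1,a_2)$ takes finitely many values. We apply Lemma 6 on the values of positive probability.

By translation invariance and duality, any seminorm of a finite vector of translates of $F\in V$ is an envelope of $V$. In particular, $\bar F(x)=\mathbb E|F(x+\Sigma)|$ is one.

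*Step 1: change of density.* The little Grothendieck theorem gives $g>0$ on $\Omega$ with $\int g\,\mathrm d\rho=1$ and $\int F^2/g\,\mathrm d\rho\le2m\|F\|_*^2$ for all $F\in V$. Set
$$S=\big\{a':\mathbb E[(\mathbf 1_\Omega g)(a_0'+\Sigma+[G])\mid a']\le K/m\big\},$$
$$f(a')=\mathbb E[(\mathbf 1_\Omega|F|)(a_0'+\Sigma+[G])\mid a'].$$
Markov's inequality gives $\nu(S^c)\le m/K$. Conditional Cauchy–Schwarz gives
$$\|\mathbf 1_Sf\|_{L^2(a')}^2\le \frac Km\int \frac{F^2}g\,\mathrm d\rho\le2K\|F\|_*^2.\tag{7}$$

*Step 2: good points.* For $i=0,1,2$, let $\chi_i$ be given by Lemma 6 for the space $\{a\mapsto F(a_i):F\in V\}$. Let $\chi_3$ be given by Lemma 6 for the space $\{a\mapsto\chi_1(a)\chi_2(a)F(a_1+a_2):F\in V\}$.

The functions $(a',a)\mapsto\mathbf 1_S(a')\chi_1(a)F(a_0'+a_1)$ also form a space of dimension at most $m$. Let $D(a',a)$ be the sum of squares of an orthonormal basis of it in $L^2(\nu\otimes\nu)$. Then $\mathbb ED\le m$, and every envelope $H$ of $V$ satisfies
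$$\mathbf 1_S(s)\chi_1(b)H(s_0+b_1)\le D(s,b)^{1/2}\,\big\|\mathbf 1_S(a')\chi_1(a)H(a_0'+a_1)\big\|_{L^2(a',a)}.\tag{8}$$

Call $s$ *good* if $s\in S$, all four $\chi_i(s)$ equal $1$, and $\mathbb E_bD(s,b)\le K$. These conditions do not depend on $F$, and they hold with probability at least $1-6m/K$. Fix a good $s$ and any $F\in V$.

*Step 3: the unit summands.* Apply (3) with $\chi_0$, $q=1$ and $q'=\infty$ to $k-1$ of the summands $s_0$ in turn. This gives
$$|F(u(s))|\le K^{k-1}\bar F(s_0+s_1+s_2).\tag{9}$$

*Step 4: the last three summands.* Put $\theta'=\min(\theta,1/2)$ and $1/q=1/2+\theta'$. By (3) for $\chi_3$,
$$\bar F(s_0+s_1+s_2)\le K^{1/2+\theta'}\big\|\chi_1(b)\chi_2(b)\bar F(s_0+b_1+b_2)\big\|_{L^q(b)}.$$
Define $M(a',b)=\|\chi_1(a)\bar F(a_0'+a_1+b_2)\|_{L^2(a)}$. For each $b$, inequality (8) with $H=\bar F(\cdot+b_2)$ reads
$$\chi_1(b)\bar F(s_0+b_1+b_2)\le D(s,b)^{1/2}\,\|\mathbf 1_S(a')M(a',b)\|_{L^2(a')}.$$
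Apply Hölder's inequality in $b$, with exponents $2$ and $1/\theta'$, and use $\mathbb E_bD(s,b)\le K$. Since $1/\theta'\ge2$, Minkowski's inequality then exchanges the norms in $a'$ and $b$:
$$\bar F(s_0+s_1+s_2)\le K^{1+\theta'}\Big\|\mathbf 1_S(a')\,\|\chi_2(b)M(a',b)\|_{L^{1/\theta'}(b)}\Big\|_{L^2(a')}.\tag{10}$$

For fixed $a'$, the function $M(a',b)$ is an envelope of $V$ evaluated at $b_2$. Hence
$$\|\chi_2M\|_{L^{1/\theta'}(b)}\le K^{\theta-\theta'}\|M\|_{L^{1/\theta}(b)}.$$
This is trivial if $\theta\le1/2$, and follows from (3) otherwise. Using (3) for $\chi_1$ as well, we obtain
$$\|\chi_2M\|_{L^{1/\theta'}(b)}\le K^{\theta-\theta'+\lambda-1/2}\Big\|\,\|\bar F(a_0'+a_1+b_2)\|_{L^{1/\lambda}(a)}\Big\|_{L^{1/\theta}(b)}.\tag{11}$$

*Step 5: hypercontractivity.* Fix $a'$ and let $\Phi(x)=\mathbb E_\Sigma(\mathbf 1_\Omega|F|)(a_0'+\Sigma+[x])$. All evaluations of $F$ in (11) are at points of $\Omega$, so
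$$\bar F(a_0'+a_1+b_2)=\Phi(\lambda a+b_2)=\Phi(\lambda\tilde a+\theta b),\qquad \tilde a=a+(b_2-\theta b)/\lambda .$$
The density bound (4) applies to $b$, and to $\tilde a$ given $b$. Thus the mixed norm in (11) is at most
$$A^{\lambda+\theta}\,\big\|\mathbb E[\Phi^{1/\lambda}(\lambda G_1+\theta G_2)\mid G_2]\big\|_{\lambda/\theta}^{\lambda},$$
where $G_1,G_2$ are independent with law $\mathsf N(0,\beta\mathrm I_d)$.

The vector $\lambda G_1+\theta G_2$ has the law of $G$. Its squared correlation with $G_2$ is $\theta^2/(\lambda+\theta)$, and
$$\frac{\theta^2}{\lambda+\theta}\Big(\frac\lambda\theta-1\Big)=\lambda-1.$$
Hypercontractivity from $L^\lambda$ to $L^{\lambda/\theta}$ therefore bounds the mixed norm by $A^{\lambda+\theta}\,\mathbb E\Phi(G)=A^{\lambda+\theta}f(a')$.

Combining this with (9), (10) and (11) gives
$$|F(u(s))|\le K^{p-1/2}A^{\lambda+\theta}\|\mathbf 1_Sf\|_{L^2(a')},$$
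and (7) concludes the proof. ∎

## C. Proof of the lower bound

### C.1. One cloud for all queries

Let $\mathcal F_n$ be the set of all functions
$$F(w)=\sum_{i=1}^{2n}\big(c_i+\langle c_i',w\rangle\big)e^{\langle x_i,w\rangle},\qquad c_i\in\mathbb R,\quad c_i',x_i\in\mathbb R^d.$$
The next lemma is uniform in the points $x_i$, which is needed because queries are adaptive.

**Lemma 8.** *Let $1\le n\le e^\kappa$ and $m=\lceil C_1T^3n\rceil$, for a large universal $C_1$. There are positive weights $(\sigma_w)_{w\in\Omega}$ such that, with $\|F\|_*^2=\sum_w\sigma_w^2F(w)^2$,*
$$\sum_w\sigma_we^{\|w\|^2/2}\le T^CA^ky^{d/2},\qquad \|F\|_{L^1(\rho)}\le\sqrt m\,\|F\|_*\quad\text{for all }F\in\mathcal F_n.$$

*Proof.* Let the $U_w$ be independent and uniform on $\{1/|\Omega|,2/|\Omega|,\dots,1\}$, and set $\sigma_w=4\rho(w)/U_w$. We have $\mathbb E[1/U_w]\le1+\log|\Omega|$. By (6) and Markov's inequality, the first property holds with probability at least $1/2$.

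For the second property, normalize $\|F\|_{L^1(\rho)}=4m$. Let $z_w$ be $\rho(w)|F(w)|$ rounded down to a multiple of $1/|\Omega|$. Then $\sum_w z_w\ge4m-1$, and it suffices to ensure that $\sum_w(z_w/U_w)^2\ge m$.

Fix such a vector $z$. If $z_w\le1$, then $z_w/U_w\ge1$ with probability $z_w$. If $z_w>1$, then $(z_w/U_w)^2\ge z_w$ always. In both cases $\mathbb Ee^{-(z_w/U_w)^2}\le e^{-0.6z_w}$. Hence
$$\mathbb P\Big(\sum_w(z_w/U_w)^2<m\Big)\le e^{m-0.6(4m-1)}\le e^{-m}.$$

It remains to count the possible vectors $z$. Each is determined by the signs of $\rho(w)F(w)-j/|\Omega|$, for $w\in\Omega$ and integers $|j|\le4m|\Omega|$. Because $w\in\zeta\mathbb Z^d$, these expressions are polynomials of degree at most $T^C$ in the variables $c_i$, $c'_{il}$, $e^{\zeta x_{il}}$ and $e^{-\zeta x_{il}}$. There are at most $8nd$ such variables. Warren's bound leaves at most
$$\exp\big(Cnd(\log m+d\log T)\big)\le e^m/4$$
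vectors when $C_1$ is large. By a union bound, the second property fails with probability at most $1/4$. ∎

### C.2. Proof of Theorem 1

Set $\delta=(1-\varepsilon)/20$. Suppose that an algorithm has error at most $\varepsilon$ and uses $n\le T^{-C_2}e^{d\psi}$ queries, where $n\geq 1$ and $C_2$ is a large universal constant. By (2), $n\le e^\kappa$. Take $m$ and $\sigma$ from Lemma 8, and set
$$K=6m/\delta,\qquad\Lambda=2K^pA^{\lambda+\theta}/\delta,\qquad L=\sqrt{2\log(2|\Omega|/\delta)}.$$
By (5), $K\Theta\le T^{C-C_2}$.

**The instances.** Draw $s\sim\nu$ and an independent standard Gaussian vector $W\in\mathbb R^\Omega$. Write $u=u(s)$. The oracle answers according to
$$f_{s,W}(x)=e^{-\kappa/2}\gamma_0(x)\Big[\cosh\langle x,u\rangle+\Lambda\sum_{w\in\Omega}\sigma_w(L+W_w)\cosh\langle x,w\rangle\Big].$$
We extend the algorithm arbitrarily to answers that come from no valid target.

With probability at least $1-\delta$, all $|W_w|\le L$. On this event $f_{s,W}=c\,\pi_{s,W}$, where $\pi_{s,W}$ is a symmetric finite mixture satisfying A0. Since $(1-3\eta)r\le\|u\|\le r$, the first term has mass in $[1-\delta,1]$. By Lemma 8, the other terms have total mass at most
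$$2L\Lambda e^{-\kappa/2}\sum_w\sigma_we^{\|w\|^2/2}\le T^C(K\Theta)^p\le\delta.$$
In particular, $|c-1|\le\delta$.

**The mode is invisible.** Let $P_s$ be the law of the run, averaged over $W$. Let $P_0$ be the same law with the term $\cosh\langle x,u\rangle$ removed. It does not depend on $s$.

The answer at $x$ is a known function of the quantities
$$\Lambda\sum_w\sigma_wF(w)W_w+\vartheta F(u),\qquad F(w)\in\big\{e^{\pm\langle x,w\rangle},\ w_le^{\pm\langle x,w\rangle}:l\le d\big\},$$
with $\vartheta=1$ under $P_s$ and $\vartheta=0$ under $P_0$. Over a whole run, these functions span a translation-invariant space $V\subset\mathcal F_n$ of dimension at most $m$.

Under $P_0$, the space $V$ is independent of $s$. By Proposition 7, with probability at least $1-\delta$,
$$|F(u)|\le\delta\Lambda\|F\|_*\quad\text{for all }F\in V.$$
By Riesz representation, there is then $v\in\mathbb R^\Omega$ with $\|v\|\le\delta$ and $F(u)=\Lambda\sum_w\sigma_wF(w)v_w$ on $V$. Applying Lemma 5 for each $s$ and averaging gives
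$$\mathbb E_s\,\mathrm{TV}(P_0,P_s)\le2\delta.\tag{12}$$

**A sample would reveal the mode.** Let $\hat X$ be the output, and define
$$E_s=\{x:\max(\gamma_{ps}(x),\gamma_{-ps}(x))\ge\delta h(x)\}.$$
Each of $\gamma_{\pm ps}$ gives mass at most $\delta$ to $E_s^c$. Also $\mathrm{TV}(\gamma_u,\gamma_{ps})\le\eta r\le\delta$. Thus $\pi_{s,W}(E_s)\ge1-3\delta$ whenever all $|W_w|\le L$, and correctness of the algorithm implies
$$P_s(\hat X\in E_s)\ge1-4\delta-\varepsilon=16\delta.\tag{13}$$

On the other hand, for fixed $x$,
$$\Big(\frac{\gamma_{ps}(x)}{h(x)}\Big)^{1/p}=y^{d/(2p)}\exp\Big(\langle x,s\rangle-\frac{\beta\|x\|^2}2-\frac{\|ps\|^2}{2p}\Big).$$
By (4) and $\|ps\|^2\ge\kappa-\delta$, its expectation over $s$ is at most $2\Theta\le\delta^2$. Markov's inequality and symmetry give $\nu\{s:x\in E_s\}\le2\delta$. Hence $\mathbb E_sP_0(\hat X\in E_s)\le2\delta$, which contradicts (12) and (13).

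**Removing the polynomial in $d$.** We have shown that $Q_\varepsilon(d,\kappa)\ge(\delta/(d\kappa))^{C_2}e^{d\psi}$. This proves the theorem when $d\le d':=\lceil\kappa^2\rceil$. For $d>d'$, multiply the instances in dimension $d'$ by a standard Gaussian in the remaining coordinates. This suffices because, by (1), both $d\psi(\kappa/d)$ and $d'\psi(\kappa/d')$ equal $\kappa/8+O(1)$. ∎

### C.3. Proofs of the corollaries

*Corollary 3.* Part (a) is immediate from Theorems 1 and 2. Sufficiency in (b) follows from Theorem 2 and $d\psi\le\kappa/4$. For necessity, note that $Q_\varepsilon$ is nondecreasing in $\kappa$. Apply Theorem 1 at $\kappa=\min(\max(\kappa_d,1),\sqrt d)$, where $d\psi=\kappa/8+O(1)$. ∎

*Corollary 4.* Put $\xi=\varepsilon+3\varepsilon^2$ and $\kappa=\kappa_0/\xi$. Take a symmetric $\pi$ satisfying A0 with parameter $\kappa$, and an oracle for it with $|c-1|\le\varepsilon^2$. This oracle simulates one for $\pi'\propto\gamma_0+\xi c\pi$.

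For small $\varepsilon$, the weight of $\pi$ in $\pi'$ lies in $[\varepsilon+\varepsilon^2,\xi]$. So the mixing measure of $\pi'$ is centered, with variance at most $\kappa_0$. If $\mathrm{TV}(\hat\pi,\pi')\le\varepsilon$, then $\hat\pi$ and $\pi$ share mass at least $\varepsilon^2$. That is, $\mathrm{TV}(\hat\pi,\pi)\le1-\varepsilon^2$.

Now apply Theorem 1 with error $1-\varepsilon^2$. We have $d\ge\kappa^2$ and $\kappa\ge\kappa_0/\varepsilon-3\kappa_0$. For small $\varepsilon$, the factors depending on $\kappa_0$ are absorbed into $\varepsilon^C$. ∎

## D. Details on Algorithm 1

**Lemma 9.** *For all $\|u\|\le r$, $\ \int\min(h,\gamma_u)\ge o:=e^{-d\psi}/(C\kappa^2)$.*

*Proof.* The overlap is a radial function of $u$, and it is log-concave by Prékopa's theorem. We may therefore assume that $\|u\|=r$. Completing the square and using (2),
$$\gamma_u^{1/p}h^{1-1/p}=\omega^{-d/2}\ \mathsf N\Big(\frac{yu}{p\omega},\frac y\omega\mathrm I_d\Big).$$
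Parametrize this Gaussian by a standard vector $G$, with first coordinate along $u$. Then
$$\log(\gamma_u/h)=aG_1-b(\|G\|^2-d),\qquad a=\frac{r\sqrt y}{\omega^{3/2}},\quad b=\frac{y-1}{2\omega}.$$
In both displays, the remaining constants cancel because $(p-1)(1-1/y)=\log y$. Note that $a\le2\kappa$ and $b\sqrt d\le\kappa$.

The polynomial $ax-b(x^2-1)$ has a root in $[-1,0]$. So $|aG_1-b(G_1^2-1)|\le1$ with probability at least $1/(C\kappa)$.

Independently, $b\,|\sum_{i\ge2}(G_i^2-1)|\le1$ with probability at least $1/(C\kappa)$. This is trivial for $d=1$. Otherwise it holds because the $\chi_j^2$ density is at least $1/(C\sqrt j)$ on $[j,j+\sqrt j]$.

On the intersection of these events, $\min(h,\gamma_u)\ge e^{-2}\gamma_u^{1/p}h^{1-1/p}$. Integrating proves the claim. ∎

**Lemma 10.** *For $\xi\le1$, the chain in Step 2 with exact posterior draws is reversible and positive semidefinite with respect to $\pi_\xi=(h+\xi\pi)/(1+\xi)$. Its spectral gap is at least $o/(3(1+yt))$.*

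*Proof.* The chain is the marginal of a two-block Gibbs sampler, which gives the first claim. For a finite measure $P$ and a standard Gaussian $G$, let
$$\mathcal E_P(\varphi)=\inf_{\varphi'}\int\mathbb E\big(\varphi(x)-\varphi'(x+G/\sqrt t)\big)^2\,\mathrm dP(x).$$
For $P=\pi_\xi$, this is the Dirichlet form of the chain. As an infimum of linear functionals, it is superadditive in $P$. For $P=h$ or $P=\gamma_u$, Gaussian maximal correlation gives $\mathrm{Var}_P\varphi\le(1+yt)\mathcal E_P(\varphi)$.

Write $P\varphi=\int\varphi\,\mathrm dP$. Integrating the inequality $(\gamma_u\varphi-h\varphi)^2\le2(\varphi-\gamma_u\varphi)^2+2(\varphi-h\varphi)^2$ against $\min(h,\gamma_u)$ gives
$$o\,(\gamma_u\varphi-h\varphi)^2\le2\mathrm{Var}_{\gamma_u}\varphi+2\mathrm{Var}_h\varphi.$$
Centering $\varphi$ at $h\varphi$ and using $\xi\le1$, we obtain
$$(1+\xi)\mathrm{Var}_{\pi_\xi}\varphi\le\frac3o\Big(\mathrm{Var}_h\varphi+\xi\int\mathrm{Var}_{\gamma_u}\varphi\,\mathrm d\mu(u)\Big)\le\frac{3(1+yt)}o\,\mathcal E_{h+\xi\pi}(\varphi).$$
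Dividing by $1+\xi$ proves the gap. ∎

**Lemma 11.** *For any $Y$ and $\xi$, the posterior in Step 2 can be sampled within error $4e^{-B/2}$ using $2B+1$ value queries.*

*Proof.* Let $z=tY/(1+t)$ and $\varphi(x)=(\pi/\gamma_0)(x)\big/(\pi/\gamma_0)(z)$. The posterior is proportional to $A_0P_0+A_1\varphi P_1$. Here $P_0$ is an explicit Gaussian, $P_1=\mathsf N(z,\mathrm I_d/(1+t))$, and the constants $A_0,A_1$ are known after one query at $z$.

The function $\varphi$ is an average of functions $e^{\langle x-z,u\rangle}$ with $\|u\|\le r$. Hence $P_1\varphi\ge1$ and
$$P_1(\varphi-e)_+\le e^{1-B}P_1\varphi^B\le e^{1-B+B^2\kappa/(2t)}=e^{1-B/2}.$$

Choose $i\in\{0,1\}$ with probability proportional to $A_i$, and draw $x\sim P_i$. Accept with probability $1/e$ if $i=0$, and $\min(1,\varphi(x)/e)$ if $i=1$. The accepted law is within $e^{1-B/2}$ of the posterior, and each trial succeeds with probability at least $1/3$. Stopping after $2B$ trials adds an error of at most $e^{-B/2}$. ∎

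*Proof of Theorem 2.* Under A0, $\pi(0)/\gamma_0(0)\in[e^{-\kappa/2},1]$. So the values of $\xi$ start at or below $1$, and they reach $(1/2,1]$ at some level $j_*\le B$.

Consider a run at a level $j\le j_*$. Since $h\le2\pi_\xi$, its initial $\chi^2$-divergence from $\pi_\xi$ is at most $1$. By Lemmas 9 and 10, the spectral gap is at least $B^{-5}e^{-d\psi}$ when $C_0$ is large. Including the errors from Lemma 11, the run ends within $e^{-B}+4Ne^{-B/2}$ of $\pi_\xi$. Since $d\psi\le B/4$, the sum of these errors over all such runs is at most $\varepsilon/2$.

Now replace the final states of these runs by exact draws from $\pi_\xi$. An accepted point then has law exactly $\pi$, at any level. Each run at level $j_*$ accepts with probability $\xi/(1+\xi)\ge1/3$. All of them reject with probability at most $(2/3)^B\le\varepsilon/2$.

The total error is therefore at most $\varepsilon$, and the number of queries is $O(B^3N)=O(B^9e^{d\psi})$. ∎
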